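# A Short Convergence Proof for the Max-Type Nonmonotone Projected Gradient Algorithm in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, direct proof that every accumulation point of the max-type nonmonotone projected gradient algorithm is stationary. The objective is continuously differentiable and bounded below, the feasible set is closed and convex, and the ordering cone is the nonnegative orthant or a closed convex subcone with nonempty interior. The proof rests on two estimates: the decrease of the reference value controls the step, and the step controls the search direction. The second estimate also gives linear convergence under Lipschitz gradients, a sufficient descent condition and a two-sided gradient inequality. An example shows that the restriction on the cone cannot be omitted when the maximum is taken coordinatewise.

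## Keywords

Vector Optimization, Projected Gradient Algorithm, Nonmonotone Line Search, Global Convergence, Linear Convergence

## 1. Introduction

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ be continuously differentiable, with Jacobian $JF$. Our subject is the constrained vector optimization problem

$$\min F(x)\quad\text{s.t. }x\in C,\tag{CVOP}$$

in which values of $F$ are compared by means of a cone $K$.

Descent methods treat this problem without fixing weights for the objectives in advance. For $C=\mathbb R^n$ and $K=\mathbb R^m_+$, Fliege and Svaiter [2] used the direction

$$v(x)=\arg\min_v\Big\{\tfrac12\|v\|^2+\max_i\nabla f_i(x)^{\mathsf T}v\Big\}.$$

Graña Drummond and Iusem [3] extended it to convex constraints and general cones. The max-type line search of Grippo, Lampariello and Lucidi [4] compares a trial value with the largest of the last $M+1$ values. Mita, Fukuda and Yamashita [5] studied it for unconstrained multiobjective problems.

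The paper [1] combines the direction of [3] with the line search of [4]. Its main result, Theorem 3.8, states that all accumulation points are stationary. Following [4], its proof tracks the indices at which the maxima are attained and establishes two families of limits by simultaneous induction. It then separates two cases for the step sizes and uses the continuity of the optimal value of the direction subproblem. The induction also needs uniform continuity of $F$ along the iterates, which is not among the hypotheses. Theorem 3.10 of [1] adds a linear rate, following Dai [6].

The closest later arguments concern scalar problems, with more general constraints or nonsmooth terms. Olikier and Waldspurger [7] dispense with uniform continuity. They pass to further subsequences to show that the steps vanish along a convergent subsequence. At a nonstationary point, this contradicts a separately proved lower bound on the steps.

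Jia and Wang [8] assume a locally Lipschitz gradient and obtain stationarity from a localized form of the induction in [4]. Afterwards, for their Kurdyka–Łojasiewicz analysis, they bound each step by the decrease of the reference value over $M+1$ iterations [8, Proposition 5.1]. Our Proposition 3.4 is a nonlinear version of the recursion behind that bound.

The observation of this paper is that the nonlinear recursion needs no Lipschitz gradient and no previous convergence result, so it can replace the classical induction altogether. One application of the mean value theorem then shows that the directions vanish. The resulting proof follows the given convergent subsequence from start to finish. It uses no further subsequence, no argument by contradiction, no lower bound on the step sizes, and no continuity result for the subproblem.

We assume $K\subseteq\mathbb R^m_+$, which includes the Pareto order. This assumption is implicit in [1], whose formula (3-12) reads the line search inequality coordinate by coordinate. Example 3.7 shows that the theorem is false for arbitrary cones, and Remark 3.8 gives a modified line search for which the same proof covers them.

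## 2. Related Definitions and Lemmas

Norms are Euclidean for vectors and induced for matrices. Throughout, $K\subseteq\mathbb R^m$ is a closed, convex, pointed cone with nonempty interior.

**Definition 2.1** We write $u\preceq w$ if $w-u\in K$, and set

$$G=\{y:\|y\|=1,\ y^{\mathsf T}u\ge0\ \text{for all }u\in K\},\qquad \varphi(u)=\max_{y\in G}y^{\mathsf T}u.$$

The function $\varphi$ is convex, continuous and positively homogeneous. If $K\subseteq\mathbb R^m_+$, then $G$ contains the coordinate vectors $e_1,\dots,e_m$.

**Definition 2.2** A point $x\in C$ is *stationary* if $JF(x)(z-x)\notin-\operatorname{int}K$ for every $z\in C$.

We need two standard facts about cones.

**Lemma 2.3** (1) $u\preceq0$ if and only if $y^{\mathsf T}u\le0$ for all $y\in G$.

(2) If $u\in-\operatorname{int}K$, then $\varphi(u)<0$.

**Proof.** Part (1) is the separation theorem for a point and a closed convex cone. For (2), let $K$ contain the closed ball of radius $r>0$ about $-u$. Every $y\in G$ satisfies $y^{\mathsf T}(-u-ry)\ge0$, so $\varphi(u)\le-r$. ∎

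## 3. The Algorithm and Its Convergence

### 3.1. Description of the Algorithm

We recall the algorithm of [1]. Its stopping test is omitted, since the convergence theorems concern infinite sequences.

**Algorithm 1**

**Step 1.** Choose $x_0\in C$, $\beta>0$, $\sigma\in(0,1)$, $\rho>1$, $\mu\in(0,1]$ and an integer $M\ge0$. Set $k=0$.

**Step 2.** Compute

$$v_k=\arg\min_{v\in C-x_k}\Big\{\tfrac12\|v\|^2+\beta\varphi\big(JF(x_k)v\big)\Big\}.\tag{3-1}$$

**Step 3.** Put $m(k)=\min\{k,M\}$, and let $C_k\in\mathbb R^m$ have coordinates

$$C_{i,k}=\max_{0\le j\le m(k)}f_i(x_{k-j}).$$

**Step 4.** Let $\gamma_k$ be the first number $\gamma$ in the list $\mu,\mu/\rho,\mu/\rho^2,\dots$ such that

$$F(x_k+\gamma v_k)\preceq C_k+\sigma\gamma JF(x_k)v_k.\tag{3-2}$$

**Step 5.** Set $s_k=\gamma_kv_k$ and $x_{k+1}=x_k+s_k$. Increase $k$ by one and return to Step 2.

The subproblem (3-1) is strongly convex, so it has a unique solution. By convexity of $C$, we have $x_k+tv_k\in C$ for $0\le t\le1$, so all iterates are feasible.

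**Lemma 3.1** For every $y\in G$,

$$y^{\mathsf T}JF(x_k)v_k\le-\frac{\|v_k\|^2}{2\beta}.\tag{3-3}$$

If $K\subseteq\mathbb R^m_+$, then with $a=\sigma/(2\beta)$,

$$f_i(x_{k+1})\le C_{i,k}-a\|s_k\|^2,\qquad i=1,\dots,m.\tag{3-4}$$

**Proof.** Comparing $v_k$ with $v=0$ in (3-1) gives (3-3). For (3-4), take the $i$th coordinate of (3-2), apply (3-3) with $y=e_i$, and use $\gamma_k\|v_k\|^2\ge\|s_k\|^2$. ∎

**Remark 3.2** For $K=\mathbb R^m_+$, Step 4 always terminates. Indeed, $F(x_k)\preceq C_k$, and by (3-3) either $v_k=0$ or $v_k$ is a strict descent direction for every $f_i$. For other cones we do not assert termination. All results below concern an infinite sequence $\{x_k\}$ generated by the algorithm.

The next lemma bounds the direction in terms of the step.

**Lemma 3.3** For every $k$ there is $\xi_k\in C$ such that $\|\xi_k-x_k\|\le\rho\|s_k\|$ and

$$\|v_k\|\le\frac{\|s_k\|}{\mu}+\frac{2\beta}{1-\sigma}\,\|JF(\xi_k)-JF(x_k)\|.\tag{3-5}$$

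**Proof.** If $\gamma_k=\mu$, take $\xi_k=x_k$. Otherwise $\rho\gamma_k\le1$ was rejected and $\gamma_k$ was accepted. By Lemma 2.3(1), for some $y\in G$ the function

$$p(t)=y^{\mathsf T}\big(F(x_k+tv_k)-C_k-\sigma tJF(x_k)v_k\big)$$

satisfies $p(\gamma_k)\le0<p(\rho\gamma_k)$. Hence $p'(t)>0$ for some $t\in(\gamma_k,\rho\gamma_k)$. With $\xi_k=x_k+tv_k$, this inequality and (3-3) give

$$y^{\mathsf T}\big(JF(\xi_k)-JF(x_k)\big)v_k>-(1-\sigma)\,y^{\mathsf T}JF(x_k)v_k\ge\frac{1-\sigma}{2\beta}\|v_k\|^2.$$

The left side is at most $\|JF(\xi_k)-JF(x_k)\|\,\|v_k\|$, and (3-5) follows. ∎

### 3.2. Global Convergence

To control the steps, one objective is enough. Write $f=f_1$ and $r_k=C_{1,k}$.

**Proposition 3.4** Let $K\subseteq\mathbb R^m_+$ and let $f$ be bounded below on $C$. If a subsequence $\{x_k\}_{k\in I}$ is bounded, then $s_k\to0$ along $I$.

**Proof.** By (3-4), $r_{k+1}\le\max\{r_k,f(x_{k+1})\}=r_k$. Thus $\{r_k\}$ converges, and

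$$\Delta_k:=r_k-r_{k+M+1}\to0.$$

Also $a\|s_k\|^2\le r_0-\inf_Cf$ for all $k$. The points $x_k,\dots,x_{k+M+1}$ with $k\in I$ therefore lie in one ball. Being continuously differentiable, $f$ has a Lipschitz constant $\Lambda$ on that ball. Put

$$\psi(t)=t+\Lambda\sqrt{t/a},\qquad t\ge0.$$

Fix $k\in I$ and consider the gaps $g_j=r_k-f(x_{k+j})$. For $0\le j\le M$, (3-4) and $r_{k+j}\le r_k$ give $a\|s_{k+j}\|^2\le g_{j+1}$. Hence

$$g_j\le g_{j+1}+\Lambda\|s_{k+j}\|\le\psi(g_{j+1}).$$

By the definition of $r_{k+M+1}$, one of $g_1,\dots,g_{M+1}$ equals $\Delta_k$. Since $\psi$ is increasing and $\psi(t)\ge t$, we obtain

$$a\|s_k\|^2\le g_1\le\psi^{\circ M}(\Delta_k),\tag{3-6}$$

where $\psi^{\circ M}$ is the $M$-fold composition of $\psi$. The right side tends to $0$ because $\psi$ is continuous and $\psi(0)=0$. ∎

**Theorem 3.5** ([1, Theorem 3.8]) Let $K\subseteq\mathbb R^m_+$, and let $F$ be continuously differentiable and bounded below on $C$. Then every accumulation point of a sequence generated by Algorithm 1 is stationary.

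**Proof.** Let $x_k\to\bar x$ along $I$. Then $\bar x\in C$, since $C$ is closed. Along $I$, Proposition 3.4 gives $s_k\to0$. Lemma 3.3 and the continuity of $JF$ then give $\xi_k\to\bar x$ and $v_k\to0$.

For every $z\in C$, (3-1) implies

$$\tfrac12\|v_k\|^2+\beta\varphi\big(JF(x_k)v_k\big)\le\tfrac12\|z-x_k\|^2+\beta\varphi\big(JF(x_k)(z-x_k)\big).$$

In the limit along $I$,

$$0\le\tfrac12\|z-\bar x\|^2+\beta\varphi\big(JF(\bar x)(z-\bar x)\big).$$

Replace $z$ by $\bar x+t(z-\bar x)\in C$, where $0<t\le1$, divide by $t$, and let $t\downarrow0$. This gives $\varphi(JF(\bar x)(z-\bar x))\ge0$ for all $z\in C$. By Lemma 2.3(2), $\bar x$ is stationary. ∎

The proof of the main theorem is complete. The rest of this subsection examines its hypotheses.

**Remark 3.6** The lower bound on $F$ can be dropped. It was used only for two facts at the start of the proof of Proposition 3.4, and both follow from the boundedness of $\{x_k\}_{k\in I}$. First, the nonincreasing sequence $\{r_k\}$ converges because $r_k\ge f(x_k)$ for $k\in I$. Second, (3-3) gives $\|s_k\|\le2\beta\|\nabla f(x_k)\|$, so $\{x_{k+j}\}_{k\in I}$ is bounded for $j=1,\dots,M+1$ in turn.

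**Example 3.7** The hypothesis on $K$ cannot be omitted. Take

$$C=[-1,1],\qquad F(x)=\big((x+1)^2,(x-1)^2\big),$$

$$K=\{u\in\mathbb R^2:2u_1+3u_2\ge0,\ 3u_1+2u_2\ge0\},$$

with $x_0=1$, $\beta=4$, $\sigma=1/20$, $\rho=4/3$ and $\mu=M=1$.

Each $y\in G$ has the form $\lambda(2,3)+\lambda'(3,2)$ with $\lambda,\lambda'\ge0$ and $\lambda+\lambda'\ge1/\sqrt{13}$. For $|x|\ge1/2$, it follows that

$$\operatorname{sign}(x)\,y^{\mathsf T}JF(x)\ge\frac{10|x|-2}{\sqrt{13}}>\frac12 .$$

Thus, when $|x_k|\ge1/2$, the objective in (3-1) is strictly monotone on $[-2,2]$, and $x_k+v_k=-\operatorname{sign}(x_k)$. The table lists the right side of (3-2) minus its left side at each trial.

| $k$ | $x_k$ | $\gamma$ | Difference | In $K$? |
|---|---|---|---|---|
| $0$ | $1$ | $1$ | $(4-8\sigma,\,-4)$ | no |
| $0$ | $1$ | $3/4$ | $(15/4-6\sigma,\,-9/4)$ | yes |
| $1$ | $-1/2$ | $1$ | $(3\sigma/2,\,9/4-9\sigma/2)$ | yes |
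| $2$ | $1$ | $1$ | $(4-8\sigma,\,-7/4)$ | yes |
| $3,5,\dots$ | $-1$ | $1$ | $(0,\,4-8\sigma)$ | yes |
| $4,6,\dots$ | $1$ | $1$ | $(4-8\sigma,\,0)$ | yes |

From $k=2$ onward the iterates alternate between $1$ and $-1$. Neither point is stationary, since $JF(x_k)v_k$ equals $(-8,0)$ or $(0,-8)$, and both vectors lie in $-\operatorname{int}K$.

**Remark 3.8** For an arbitrary cone $K$ as in Section 2, replace (3-2) by

$$y^{\mathsf T}F(x_k+\gamma v_k)\le\max_{0\le j\le m(k)}y^{\mathsf T}F(x_{k-j})+\sigma\gamma\,y^{\mathsf T}JF(x_k)v_k\quad\text{for all }y\in G.$$

By (3-3) and differentiability, all sufficiently small $\gamma>0$ pass this test. Lemma 3.3 still holds, since only the constant term of $p$ changes. For any fixed $y\in G$, the function $f=y^{\mathsf T}F$ satisfies (3-4) with reference value $r_k=\max_{0\le j\le m(k)}f(x_{k-j})$. The proofs of Proposition 3.4 and Theorem 3.5 therefore apply to this variant without the assumption $K\subseteq\mathbb R^m_+$.

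### 3.3. Linear Convergence

We use the three assumptions of [1], each required for $i=1,\dots,m$.

**(A1)** $\nabla f_i$ is $L$-Lipschitz on $C$.

**(A2)** There is $c>0$ such that $\nabla f_i(x_k)^{\mathsf T}v_k\le-c\|\nabla f_i(x_k)\|^2$ for all $k$.

**(A3)** There are $x^*\in C$ and $\lambda_1,\lambda_2>0$, independent of $i$, such that for all $x\in C$,

$$\lambda_1\|\nabla f_i(x)\|^2\le f_i(x)-f_i(x^*)\le\lambda_2\|\nabla f_i(x)\|^2.$$

As in [1] and [6], we estimate the gradient at the new iterate. Bounding it by the step avoids the two cases considered there.

**Theorem 3.9** ([1, Theorem 3.10]) Let $K\subseteq\mathbb R^m_+$, and let $\{x_k\}$ be generated by Algorithm 1. Under (A1)–(A3), $\{x_k\}$ converges to a point $\bar x$ with $F(\bar x)=F(x^*)$, and there is $\alpha\in(0,1)$ such that

$$f_i(x_k)-f_i(\bar x)\le\alpha^k\big(f_i(x_0)-f_i(\bar x)\big)\quad\text{for all }i\text{ and }k.\tag{3-7}$$

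**Proof.** By (A1), $JF$ is $\sqrt m\,L$-Lipschitz on $C$. Lemma 3.3 gives

$$\|v_k\|\le b\|s_k\|,\qquad b=\frac1\mu+\frac{2\beta\rho\sqrt m\,L}{1-\sigma}.$$

By (A2) and the Cauchy–Schwarz inequality, $c\|\nabla f_i(x_k)\|\le\|v_k\|$. Hence

$$\|\nabla f_i(x_{k+1})\|\le(L+b/c)\|s_k\|.$$

Fix $i$, and put $E_k=f_i(x_k)-f_i(x^*)\ge0$ and $B=\lambda_2(L+b/c)^2/a$. Applying (A3) and then (3-4),

$$E_{k+1}\le Ba\|s_k\|^2\le B\Big(\max_{0\le j\le m(k)}E_{k-j}-E_{k+1}\Big).\tag{3-8}$$

Define $\alpha\in(0,1)$ by $\alpha^{M+1}=B/(1+B)$. Then

$$E_{k+1}\le\alpha^{M+1}\max_{0\le j\le m(k)}E_{k-j},$$

and $E_k\le\alpha^kE_0$ follows by induction, since $m(k)\le M$.

Finally, (3-8) gives $a\|s_k\|^2\le\alpha^{k-M}E_0$. Thus $\sum_k\|s_k\|<\infty$, and $\{x_k\}$ has a limit $\bar x\in C$. Since $E_k\to0$ for every $i$, we have $F(\bar x)=F(x^*)$, which proves (3-7). ∎

## 4. Conclusion

For ordering cones contained in the nonnegative orthant, the convergence theory of [1] follows from two estimates. Inequality (3-6) makes the steps vanish along every bounded subsequence, and inequality (3-5) transfers this to the directions. Stationarity of accumulation points then follows by taking a limit in the subproblem. Under (A1)–(A3), inequality (3-5) and the line search condition also give the linear rate. For general cones the coordinatewise maximum can cause cycling, while taking the maximum after scalarization preserves the stationarity theorem and its proof.
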